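\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\HK}{\mathcal{H}_{\mathcal{K}}}

\title{Elementary Consistency Proofs for\\ Multi-Label Residual Weighted Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-label residual weighted learning, due to Xu, Cao, Chen, Zeng, Fu and Qu,
selects a combination of treatments for each patient by minimizing a generalized
$\psi$-loss. Their main theorem states that this loss is Fisher consistent
however the treatments interact. We derive it from one identity: the excess
$\psi$-risk is the regret of an explicit randomized treatment rule. The identity
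also shows that their excess risk bound is false with constant $1$, and that the
best constant for $K$ treatments is $2^K$. We then prove their second
consistency theorem, the almost sure convergence of the risk of the kernel
estimator. A finite-dimensional Gaussian shift and Jensen's inequality take the
place of Donsker theory. Neither the kernel nor the intercepts need to be bounded.
\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) chooses a treatment from the covariates of
a patient. When $K$ treatments can be given together, the rule has $2^K$ options,
and the merit of one treatment may depend on which others accompany it. Outcome
weighted learning \cite{zhao} and residual weighted learning \cite{zhou} estimate
an ITR by weighted classification, and Liang et al.\ \cite{liang} brought this
approach to combinations. Xu et al.\ \cite{xu} proposed a generalized $\psi$-loss
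for the purpose. Their central result is its Fisher consistency under arbitrary
interactions (their Theorem 4.2). They also state an excess risk bound (Theorem
4.3) and the almost sure consistency of a kernel estimator (Theorem 4.4).

Earlier arguments for such results fall into two groups. The first concerns the
population risk. Xu et al.\ observe that at most one combination has loss below
one. They then minimize the conditional outcome weighted risk, distinguishing
cases by the sign of a conditional mean, and repeat the argument for residuals.
For other losses, Fisher consistency comes with a linear regret bound
\cite{zhou,laha}. The closest result is Theorem 5.1 of Hruza et al.\
\cite{hruza}. Their surrogate is by definition the expected loss of a softmax
rule, and their constant is the number of treatments.

The second group concerns the estimator. In the manner of \cite{zhao,zhou}, Xu et
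al.\ appeal to the Donsker property of a rescaled loss class. That argument uses
a bounded kernel and a bound on the intercept, and it ends with convergence in
probability, whereas the theorem asserts almost sure convergence. The standard
alternative combines symmetrization and the bounded differences inequality
\cite{bm} with a contraction theorem such as \cite{maurer}. Wang \cite{wang}
obtains rates from concentration inequalities for two treatments, nonnegative
outcomes and bounded kernels. We draw instead on PAC-Bayesian analysis. Gaussian
perturbation of a linear predictor appears in Langford and Shawe-Taylor
\cite{lst}, and McAllester and Keshet \cite{mk} used it to prove consistency for
the probit and ramp losses. Letting the reference distribution depend
symmetrically on two samples is a device of Catoni \cite[Chapter 3]{catoni}; see
also \cite{ab}.

In this paper, we give self-contained proofs of both consistency theorems of
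\cite{xu}, with two simplifications. First, we show that residual weighting turns
the excess $\psi$-risk into the regret of a randomized rule. Fisher consistency
then follows by keeping one term of a nonnegative sum, with no cases for signs or
ties. Second, we control the estimator by shifting a single Gaussian integral.
This needs no Donsker, entropy, contraction or bounded differences theorem. The
only limit theorem of probability that we use is the strong law of large numbers.

Section 2 fixes the setting, and Section 3 puts the loss and the estimator in a
convenient form. Section 4 states the results, Section 5 discusses them, and the
Appendix contains the proofs.

\section{Background}

An observation $O=(X,A,Y)$ consists of covariates $X\in\mathcal X$, a combination
$A\in\mathcal A=\{-1,1\}^K$ and a real outcome $Y$, with large outcomes
preferred. As in \cite{xu}, the propensity score satisfies
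$\mathbb P(a\mid x)\ge p_{\mathcal A}>0$. We take $\E|Y|<\infty$, so that the
risks below exist. All rules, decision functions and kernels are measurable. Put
\[
Q(x,a)=\E[Y\mid X=x,A=a],\qquad
g(x)=2^{-K}\sum_{a}Q(x,a),\qquad
Q^*(x)=\max_a Q(x,a),
\]
and let $\Delta(x,a)=Q^*(x)-Q(x,a)\ge0$ be the regret of the combination $a$.
These functions of $X$ are integrable, since
$\sum_a\E|Q(X,a)|\le \E|Y|/p_{\mathcal A}$.

The risk of an ITR $d:\mathcal X\to\mathcal A$ is
\[
\R(d)=\E\Big[\frac{Y}{\mathbb P(A\mid X)}\,\mathbb I\{A\ne d(X)\}\Big]
=\E\sum_a Q(X,a)-\E\,Q(X,d(X)).
\]
Its minimum $\R^*$ is attained by any rule $d^*$ with $\Delta(x,d^*(x))=0$, and
\begin{equation}\label{regret}
\R(d)-\R^*=\E\,\Delta(X,d(X)).
\end{equation}

A decision function $f=(f^{(1)},\dots,f^{(K)}):\mathcal X\to\mathbb R^K$ defines
the rule $d_f=\sign(f)$, where $\sign(0)$ is fixed as either $1$ or $-1$. The
generalized $\psi$-loss of \cite{xu} is
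\[
\psi(z)=T_1(z)-T_0(z),\qquad T_s(z)=\max(s-z^{(1)},\dots,s-z^{(K)},0).
\]
With $\odot$ denoting the coordinatewise product, the residual weighted
$\psi$-risk is
\[
\R_{\psi,g}(f)=\E\big[W\psi(A\odot f(X))\big],\qquad
W=\frac{Y-g(X)}{\mathbb P(A\mid X)}.
\]
Its infimum over all $f$ is written $\R^*_{\psi,g}$.

\section{Methodology}

\subsection{The Loss and Its Randomized Rule}

Since $T_s(z)=(s-\min_k z^{(k)})_+$, we have
\begin{equation}\label{closed}
\psi(z)=1-\min\big\{1,(\min\nolimits_k z^{(k)})_+\big\}.
\end{equation}
Thus $\psi$ takes values in $[0,1]$, is $1$-Lipschitz in the maximum norm, and is
unchanged when the coordinates of $z$ are clipped to $[-1,1]$.

Let $\rho_f(x)=\min\{1,|f^{(1)}(x)|,\dots,|f^{(K)}(x)|\}$. The coordinates of
$a\odot f(x)$ are the numbers $|f^{(k)}(x)|$ when $a=d_f(x)$, and one of them is
nonpositive for any other $a$. This gives the observation of
\cite[Appendix A.4]{xu} in the form
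\begin{equation}\label{one}
\psi(a\odot f(x))=1-\rho_f(x)\,\mathbb I\{a=d_f(x)\}.
\end{equation}
We attach to $f$ the rule that follows $d_f$ with probability $\rho_f$ and
otherwise draws a combination uniformly:
\begin{equation}\label{pi}
\pi_f(a\mid x)=\rho_f(x)\,\mathbb I\{a=d_f(x)\}+2^{-K}\{1-\rho_f(x)\}.
\end{equation}

\subsection{The Kernel Estimator}

Let $\mathcal K$ be a kernel on $\mathcal X$ with reproducing kernel Hilbert
space $\HK$. Set
\[
\phi(x)=(\mathcal K(x,\cdot),1)\in\HK\oplus\mathbb R,\qquad
\kappa(x)=\|\phi(x)\|=\sqrt{1+\mathcal K(x,x)}.
\]
A parameter $\theta=(h,b)\in(\HK\oplus\mathbb R)^K$ defines
$f_\theta^{(k)}(x)=\langle\theta^{(k)},\phi(x)\rangle=h^{(k)}(x)+b^{(k)}$.
These decision functions form the class $\HK+\{1\}$ of \cite{xu}. We write
$\|h\|^2=\sum_k\|h^{(k)}\|_{\mathcal K}^2$ and
$L_\theta(O)=W\psi(A\odot f_\theta(X))$.

Let $O_1,O_2,\dots$ be independent with law $P$, and let $P_n$ be the empirical
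measure of the first $n$. Then $\R_{\psi,g}(f_\theta)=PL_\theta$. The estimator
is $\hat f_n=f_{\hat\theta_n}$, where $\hat\theta_n=(\hat h_n,\hat b_n)$ is any
minimizer of
\begin{equation}\label{objective}
J_n(\theta)=P_nL_\theta+\frac{\lambda_n}{2}\|h\|^2 .
\end{equation}
The displayed objective in \cite{xu} has a sum in place of the average. We use
the normalization of their proof (their Appendix A.7), in which the conditions on
$\lambda_n$ are applied. Their restriction of each $h^{(k)}$ to the span of the
$\mathcal K(X_i,\cdot)$ makes no difference, because projection onto that span
preserves $P_nL_\theta$ and does not increase $\|h\|$.

\section{Theoretical Properties}

The three theorems below carry the numbers of their counterparts in \cite{xu}.
We begin with the identity behind the first two.

\begin{lemma}\label{identity}
For every decision function $f$,
\[
\R_{\psi,g}(f)-\R^*_{\psi,g}=\E\sum_{a\in\mathcal A}\pi_f(a\mid X)\,\Delta(X,a).
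\]
\end{lemma}

Lemma \ref{identity} explains the choice of $g$. The treatment-free effect is the
mean outcome under a uniform draw, so a small margin is charged as a partly
random assignment. The main theorem follows.

\begin{theorem}[Fisher consistency]\label{fisher}
The risk $\R_{\psi,g}$ attains its minimum, and $\sign(\hat f)$ is an optimal ITR
for every minimizer $\hat f$. In particular, $\sign(\hat f(x))=d^*(x)$ for almost
every $x$ at which the best combination is unique.
\end{theorem}

Theorem \ref{fisher} places no condition on interactions or on the sign of $Y$.
The qualifications about null sets and ties are implicit in \cite{xu}. They
cannot be removed, because every optimal ITR, viewed as a decision function,
minimizes $\R_{\psi,g}$. The same proof compares the two excess risks.

\begin{theorem}[Excess risk]\label{excess}
For every decision function $f$,
\begin{equation}\label{bound}
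\R(\sign(f))-\R^*\le 2^K\big\{\R_{\psi,g}(f)-\R^*_{\psi,g}\big\}.
\end{equation}
For each $K\ge1$, no smaller constant is valid for all distributions and all $f$.
\end{theorem}

Theorem 4.3 of \cite{xu} asserts \eqref{bound} with constant $1$, and so needs
this correction. Its proof uses one symbol for both the best combination and the
combination chosen by $f$, and the mean residual of the latter can be negative.
We turn finally to the estimator.

\begin{theorem}[Strong consistency]\label{strong}
Assume that $|W|\le M$ almost surely for a constant $M>0$, that $\lambda_n\to0$,
and that $n\lambda_n\to\infty$. Then, with probability one,
\[
\lim_{n\to\infty}\R_{\psi,g}(\hat f_n)=\inf_{f\in\HK+\{1\}}\R_{\psi,g}(f).
\]
\end{theorem}

Theorem \ref{strong} requires no bound or moment condition on $\mathcal K$, so it
includes linear rules with arbitrary covariates. It also covers minimizers with
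arbitrarily large intercepts, and these do occur. If $K=1$, $A$ is uniform and
independent of $X$, and $Y=A$, then $W=2A$ and every constant $f\ge1$ minimizes
\eqref{objective}. The intercept bound in \cite[Appendix A.7]{xu} therefore does
not hold for all minimizers.

\section{Conclusion and Discussion}

One identity gives the population theory of the residual weighted $\psi$-loss,
including the sharp constant, and one Gaussian shift gives the strong consistency
of its estimator. The corrected constant leaves the qualitative conclusion of
\cite{xu} intact. If the infimum over $\HK+\{1\}$ equals $\R^*_{\psi,g}$, then
Theorems \ref{excess} and \ref{strong} give $\R(\sign(\hat f_n))\to\R^*$ almost
surely.

Like the theorem of \cite{xu}, Theorem \ref{strong} is about global minimizers
and gives no rate. It says nothing about other stationary points that the
difference-of-convex algorithm may return.

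\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{identity}}

Condition on $X=x$ and suppress $x$. By \eqref{one} and $\sum_a\{Q(a)-g\}=0$, the
conditional $\psi$-risk is
\[
\sum_a\{Q(a)-g\}\,\psi(a\odot f)
=\rho_f\{g-Q(d_f)\}
=g-\sum_a\pi_f(a)Q(a)
=g-Q^*+\sum_a\pi_f(a)\Delta(a).
\]
The term $g-Q^*$ does not involve $f$. The last sum is nonnegative, and it
vanishes for $f=d^*$, where $\rho_f=1$. Taking expectations proves the lemma, and
shows that $d^*$ is a minimizer. \qed

\subsection{Proof of Theorem \ref{fisher}}

By \eqref{pi}, $\pi_f(d_f(x)\mid x)\ge2^{-K}$. Keeping only the term $a=d_f(X)$
in Lemma \ref{identity} gives
\begin{equation}\label{oneterm}
\R_{\psi,g}(f)-\R^*_{\psi,g}\ge2^{-K}\,\E\,\Delta(X,d_f(X)).
\end{equation}
At a minimizer $\hat f$ the left side is zero, so $\Delta(X,d_{\hat f}(X))=0$
almost surely. \qed

\subsection{Proof of Theorem \ref{excess}}

The bound is \eqref{oneterm} combined with \eqref{regret}. For sharpness, fix
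$a_0\in\mathcal A$, let $A$ be uniform and independent of $X$, and let
$Y=\mathbb I\{A\ne a_0\}$. Then $\Delta(x,a)=\mathbb I\{a=a_0\}$. For the
constant function $f=ta_0$ with $0<t<1$, \eqref{regret} and Lemma \ref{identity}
give
\[
\R(\sign(f))-\R^*=1,\qquad \R_{\psi,g}(f)-\R^*_{\psi,g}=t+(1-t)2^{-K}.
\]
The ratio tends to $2^K$ as $t\downarrow0$. \qed

\subsection{Proof of Theorem \ref{strong}}

From $J_n(\hat\theta_n)\le J_n(0)$ and $0\le\psi\le1$ we get
$\|\hat h_n\|^2\le2M/\lambda_n=o(n)$. We shall deduce that
\begin{equation}\label{goal}
\limsup_n\,(P-P_n)L_{\hat\theta_n}\le0\quad\text{almost surely.}
\end{equation}
This suffices. For each fixed $\theta$, \eqref{goal} and the strong law give
\[
\limsup_n PL_{\hat\theta_n}\le\limsup_n J_n(\hat\theta_n)
\le\lim_n J_n(\theta)=PL_\theta
\]
almost surely. We apply this along a sequence of $\theta$ approaching
$\inf_\theta PL_\theta$, and note that $PL_{\hat\theta_n}$ is never below this
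infimum.

To prove \eqref{goal}, take an independent copy $O_1',O_2',\dots$ of the sample
and put $D_n(\theta)=(P_n'-P_n)L_\theta$. Let $V_n$ be the span of the $2n$
vectors $\phi(X_i),\phi(X_i')$, $i\le n$. Fix $\sigma\in\{1,1/2,1/3,\dots\}$.
Given both samples, let $\xi\sim N(0,\sigma^2I)$ on the finite-dimensional space
$V_n^K$, and define
\[
S_n=\E_\xi\exp\{\sigma nD_n(\xi)\}.
\]
This is measurable, being a continuous function of the weights, the treatments
and the Gram matrix of the $2n$ vectors.

\medskip\noindent\emph{Step 1: bound $S_n$.}
Exchanging $O_i$ and $O_i'$ preserves $V_n$ and the law of the samples, and
reverses the sign of the $i$th term of $D_n$. Averaging over the $2^n$ sets of
exchanges and using $\cosh u\le e^{u^2/2}$, we obtain
\[
\E S_n=\E\,\E_\xi\prod_{i=1}^n\cosh\big(\sigma\{L_\xi(O_i')-L_\xi(O_i)\}\big)
\le e^{2n\sigma^2M^2}.
\]
Hence $\sum_ne^{-3n\sigma^2M^2}S_n$ has finite mean. Almost surely, therefore,
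\begin{equation}\label{moment}
\log S_n\le3n\sigma^2M^2\quad\text{for all large }n.
\end{equation}

\medskip\noindent\emph{Step 2: shift the Gaussian.}
Let $\theta$ be any parameter and $v$ its projection onto $V_n^K$, so that
$D_n(v+\xi)=D_n(\theta+\xi)$. Translating the integral $S_n$ by $v$ gives
\[
S_n=\E_\xi\exp\Big\{\sigma nD_n(\theta+\xi)
-\frac{\langle v,\xi\rangle}{\sigma^2}-\frac{\|v\|^2}{2\sigma^2}\Big\}.
\]
Since $\E_\xi\langle v,\xi\rangle=0$ and $\|v\|\le\|\theta\|$, Jensen's
inequality yields, for all $\theta$ at once,
\begin{equation}\label{shift}
\E_\xi D_n(\theta+\xi)\le\frac{\log S_n}{\sigma n}+\frac{\|\theta\|^2}{2\sigma^3n}.
\end{equation}

\medskip\noindent\emph{Step 3: apply the bound to the estimator.}
Obtain $\tilde\theta_n$ from $\hat\theta_n$ by clipping each intercept to
$[-B_n,B_n]$, where $B_n=1+\|\hat h_n\|/\sigma$. Then
$\|\tilde\theta_n\|^2\le\|\hat h_n\|^2+KB_n^2=o(n)$. At each of the $2n$
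observations, with covariate $x$, we have
\begin{equation}\label{error}
\E_\xi\big|L_{\tilde\theta_n+\xi}-L_{\hat\theta_n}\big|
\le e_\sigma(x):=KM\min\{1,\sigma\kappa(x)\}.
\end{equation}
Indeed, the left side is at most $M$, so we may assume $\sigma\kappa(x)\le1$.
Then $|\hat h_n^{(k)}(x)|\le B_n-1$. A coordinate of $\hat f_n(x)$ whose
intercept is altered is thus at least $1$ both before and after clipping, or at
most $-1$ both before and after, and clipping does not change the loss. Adding
$\xi$ moves each of the $K$ coordinates by a $N(0,\sigma^2\kappa(x)^2)$ variable,
so \eqref{error} follows from the Lipschitz property of $\psi$.

Combining \eqref{shift} at $\theta=\tilde\theta_n$ with \eqref{error}, we get
\[
D_n(\hat\theta_n)\le\frac{\log S_n}{\sigma n}
+\frac{\|\tilde\theta_n\|^2}{2\sigma^3n}+(P_n+P_n')e_\sigma .
\]
By \eqref{moment} and the strong law,
$\limsup_nD_n(\hat\theta_n)\le3\sigma M^2+2Pe_\sigma$ almost surely. As
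$\sigma\downarrow0$ through its countably many values, $Pe_\sigma\to0$ by bounded
convergence. Hence $\limsup_nD_n(\hat\theta_n)\le0$ almost surely.

Finally, fix the first sample and let $\E'$ integrate over the second. By
Fubini's theorem, for almost every first sample the last inequality holds for
almost every second sample. The estimator does not depend on the second sample,
and $D_n\le2M$, so the reverse Fatou lemma gives
\[
\limsup_n\,(P-P_n)L_{\hat\theta_n}=\limsup_n\E'D_n(\hat\theta_n)
\le\E'\limsup_nD_n(\hat\theta_n)\le0 .
\]
This is \eqref{goal}. \qed

\end{document}
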